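# Distance Restricted Strong Manipulation by Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Distance Restricted Strong Manipulation* (DRSM), introduced by Anand and Dey, manipulators must make an alternative win although every other vote is known only up to a given Kendall-Tau distance. For an unbounded number of alternatives, their algorithms need a single manipulator, except under $k$-approval. We treat coalitions. We show that DRSM is polynomial-time solvable for the Bucklin and simplified Bucklin rules with any number of manipulators, which settles an open problem of Anand and Dey. For every scoring rule with polynomially bounded scores, DRSM is equivalent to classical manipulation with a tie-breaking order and the same number of manipulators. For maximin, it is NP-complete for every fixed coalition size of at least two. Membership in NP rests on weighted matching, which also repairs a gap in the earlier single-manipulator proof. For Copeland$^\alpha$ with rational $\alpha\in[0,1]$, DRSM is coNP-complete for one manipulator and $\Sigma_2^p$-complete for every larger fixed coalition, even if each vote is uncertain by only one swap.

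| Voting rule | Anand and Dey [AD19] | This paper |
|---|---|---|
| Scoring rules, boundedly many distinct scores | P for $\ell=1$; for any $\ell$ under $k$-approval | P for any $\ell$ [Theorem 1] |
| Scoring rules, polynomially bounded scores | P for $\ell=1$ | Equivalent to manipulation with tie-breaking, for every $\ell$ [Theorem 1] |
| Maximin | P for $\ell=1$ (see Example 1); NP-hard for $\ell\ge2$ | P for $\ell=1$; NP-complete for $\ell\ge2$ [Theorem 2] |
| Bucklin, simplified Bucklin | P for $\ell=1$; open for $\ell\ge 2$ | P for any $\ell$ [Theorem 3] |
| Copeland$^\alpha$, rational $\alpha$ | coNP-hard for $\ell=1$, $\delta=3$ | coNP-complete for $\ell=1$ and $\Sigma_2^p$-complete for $\ell\ge2$, even with $\delta=1$ [Theorem 4] |

*Table 1: Complexity of DRSM with $\ell$ manipulators and distance bound $\delta$.*

## 1 Introduction

By the Gibbard–Satterthwaite theorem [Gib73, Sat75], every reasonable voting rule on three or more alternatives sometimes rewards a false report. Since the work of Bartholdi, Tovey and Trick [BTT89], a central question has been how hard such a report is to find. The classical formulation gives the manipulators all other votes exactly.

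Anand and Dey [AD19] relaxed this assumption. Their manipulators hold an estimate of each vote and a bound on its Kendall-Tau error. In DRSM they must succeed against every profile consistent with these bounds. The main result of [AD19] is that one manipulator can solve this problem efficiently for scoring rules, maximin and both Bucklin rules, while Copeland is coNP-hard.

**Motivation.** A single voter rarely decides an election, least of all against every possible error, so coalitions are the natural setting for DRSM. Anand and Dey left the coalitional problem open for both Bucklin rules. They also asked whether it is easy for every scoring rule whose classical coalitional problem is easy. For maximin and Copeland, their lower bounds do not match the trivial upper bound $\Sigma_2^p$.

### 1.1 Contribution

We determine the complexity of DRSM for Bucklin, simplified Bucklin, maximin and Copeland$^\alpha$ (with rational $\alpha$) at every coalition size. Table 1 lists the results. For the first three rules, uncertainty leaves the complexity of classical manipulation unchanged. For Copeland, one uncertain swap per vote lifts the coalitional problem to the second level of the polynomial hierarchy.

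For scoring rules we give reductions that preserve the coalition size. If the scores are polynomially bounded, DRSM is equivalent to classical manipulation with a tie-breaking order. If the score of a position depends only on its distance from the bottom, DRSM is equivalent to classical co-winner manipulation, with no bound on the scores. These results answer the scoring-rule question of [AD19] under the stated conditions. Section 4 describes what remains of it.

### 1.2 Related Work

With complete information, coalitional manipulation is easy for the Bucklin rules [XZP+09, FRRS15] and for scoring rules with boundedly many distinct scores [HS16]. It is NP-complete for maximin [XZP+09] and for Copeland$^\alpha$ with rational $\alpha\ne1/2$ [FHS08, FHS10]. Our Theorem 1(a) applies the dynamic program of Hemaspaandra and Schnoor [HS16] to worst-case score differences. Decomposing a matrix of position counts into votes, and adjusting scores by blocks of cyclic shifts, are standard devices [DKN+14, BRR11].

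Apart from [AD19], the closest work is by Dey, Misra and Narahari [DMN18], who model uncertainty by partial orders. In that model they solve strong Bucklin manipulation for coalitions and prove coNP-hardness for Copeland. These results do not directly apply here, since a Kendall-Tau ball is in general not the set of extensions of a partial order.

We examine one rival at a time, as do [AD19, DMN18] and the necessary-winner algorithms of Xia and Conitzer [XC11]. Our Copeland reduction borrows two devices from [AD19]: votes that can either promote a rival or demote the preferred alternative, and padding by dummy alternatives, which goes back to [Dey19]. The new part is a gadget that makes the coalition commit to a truth assignment.

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge2$ alternatives. A vote is a linear order on $\mathcal A$, with position $1$ at the top (left). The Kendall-Tau distance $d_{KT}(\succ,\succ')$ is the number of *inversions*, that is, pairs ordered differently by the two votes. It equals the least number of adjacent swaps turning one vote into the other.

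For a profile $\mathcal R$, let $N_{\mathcal R}(x,y)$ count the votes with $x$ before $y$, and let $D_{\mathcal R}(x,y)=N_{\mathcal R}(x,y)-N_{\mathcal R}(y,x)$. Let $S_k(\mathcal R,x)$ count the votes with $x$ in the first $k$ positions, so $S_0=0$. We write $\mathbf 1[\cdot]$ for an indicator.

**Scoring rules.** Position $i$ earns $\alpha_i$ points, where $\alpha_1\ge\dots\ge\alpha_m$ are nonnegative integers and $\alpha_1>\alpha_m$. We assume that the vector is computable in time polynomial in $m$. The score $S(\mathcal R,x)$ is the total earned by $x$.

**Maximin.** The score of $x$ is $\min_{y\ne x}D_{\mathcal R}(x,y)$.

**Copeland$^\alpha$.** Alternative $x$ earns one point for each $y$ that it *beats*, meaning $D_{\mathcal R}(x,y)>0$, and $\alpha$ points for each tie.

Under these three rules, the alternatives of highest score win.

**Bucklin rules.** The *decisive level* is the least $k$ at which some $S_k(\mathcal R,x)$ exceeds half the number of votes. Simplified Bucklin elects all such $x$. Bucklin elects the maximizers of $S_k(\mathcal R,x)$ at this level.

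**Definition 1 (DRSM [AD19]).** The input consists of a profile $\mathcal P=(\succ_i)_{i=1}^n$, integer radii $\delta_i\ge0$, an alternative $c$, and a number $\ell\ge1$ of manipulators. A profile $\mathcal Q=(\succ_i')_{i=1}^n$ is *admissible* if $d_{KT}(\succ_i,\succ'_i)\le\delta_i$ for all $i$. A profile $\mathcal M$ of $\ell$ votes is *successful* if $c$ is a winner of $(\mathcal Q,\mathcal M)$ for every admissible $\mathcal Q$. Decide whether a successful $\mathcal M$ exists.

The number $\ell$ is either fixed or given in unary. *Manipulation* is the case in which all radii are zero. In *Manipulation with tie-breaking*, the input also contains a priority order on $\mathcal A$, and $c$ must be the winner of highest priority.

Under every rule above, a winner remains a winner when moved to the top of a vote. The same holds for scoring rules with tie-breaking. When looking for a successful profile, we therefore assume that **every manipulator ranks $c$ first**.

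For $a\ne c$, let $\Pi_i(a)$ be the set of pairs $(p,q)$ such that some vote within distance $\delta_i$ of $\succ_i$ has $c$ at position $p$ and $a$ at position $q$.

**Lemma 1.** *The set $\Pi_i(a)$ is computable in polynomial time.*

*Proof.* Exchanging the positions of an inverted pair $x,y$ lowers the distance to $\succ_i$. Indeed, it repairs that pair, and for each $z$ between them it does not increase the number of inversions among $\{x,z\}$ and $\{y,z\}$. Other pairs are unaffected. So the closest vote with $c$ at $p$ and $a$ at $q$ orders all other alternatives as $\succ_i$ does. Test this vote for each $p\neq q$. ∎

**Lemma 2 (König [Kön16]).** *Let $(x_{a,p})$, for $a\ne c$ and $2\le p\le m$, be a nonnegative integer matrix whose row and column sums all equal $\ell$. It is a sum of $\ell$ permutation matrices, which can be found in polynomial time. Thus there are $\ell$ votes with $c$ first in which each $a$ takes position $p$ exactly $x_{a,p}$ times.*

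We also use McGarvey's construction [McG53]. The two votes $x\succ y\succ\text{rest}$ and $\text{rest reversed}\succ x\succ y$ raise $D(x,y)$ by $2$ and leave the margins of all other pairs unchanged.

## 3 Results

### 3.1 Results for Scoring Rules

Under a scoring rule, the uncertainty reduces to one quota per rival. The main difficulty is to realize these quotas by exactly known votes, whose scores must satisfy a congruence modulo $m$.

**Theorem 1.** *DRSM is in NP for every scoring rule. Moreover:*

*(a) If the number of distinct scores is bounded by a constant, DRSM is in P for any number of manipulators.*

*(b) If the scores are bounded by a polynomial in $m$, then DRSM and Manipulation with tie-breaking reduce to each other by polynomial-time many-one reductions that preserve $m$ and $\ell$.*

*(c) If $\alpha_i=f(m-i)$ for a function $f$ independent of $m$, then DRSM and Manipulation reduce to each other by polynomial-time many-one reductions that preserve $\ell$.*

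*Proof.* Using Lemma 1, compute for each $a\neq c$ the *quota*
$$g_a=\ell\alpha_1+\sum_{i=1}^n\ \min_{(p,q)\in\Pi_i(a)}(\alpha_p-\alpha_q).\tag{1}$$
The votes vary independently, so $\mathcal M$ is successful if and only if $S(\mathcal M,a)\le g_a$ for all $a\ne c$. This gives membership in NP.

*Part (a).* Let $\beta_1,\dots,\beta_d$ be the distinct values among $\alpha_2,\dots,\alpha_m$, with multiplicities $m_1,\dots,m_d$. We seek nonnegative integers $z_{a,j}$ such that, for all $a$ and $j$,
$$\sum_j z_{a,j}=\ell,\qquad \sum_j\beta_jz_{a,j}\le g_a,\qquad \sum_a z_{a,j}=\ell m_j.$$
A successful profile yields such numbers. Conversely, split column $j$ into $m_j$ nonnegative integer columns of sum $\ell$ and apply Lemma 2. As in [HS16], we solve the system by processing the alternatives in turn and recording all attainable vectors of partial column sums. There are at most $(\ell m+1)^d$ such vectors, and at most $(\ell+1)^d$ choices per alternative.

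*Transfers.* Take the $m$ cyclic shifts of a vote with $y$ at position $q$ and $x$ at position $p$. They give all alternatives the same score. Exchanging $x$ and $y$ in that one vote transfers $\alpha_q-\alpha_p$ points, an amount of either sign, from $y$ to $x$.

*Part (b).* Normalize so that $\alpha_m=0$ and $\gcd(\alpha_1,\dots,\alpha_m)=1$. The scores generate $\mathbb Z/\alpha_1\mathbb Z$, so breadth-first search in this group lets us write $1$ as a signed sum of at most $2\alpha_1$ scores. Hence polynomially many votes transfer one point between any two alternatives. This yields the following fact.

$(\ast)$ *Given polynomially bounded integers $(\eta_a)_{a\ne c}$ whose sum is divisible by $m$, we can construct a profile in which the score of $c$ minus that of $a$ is $\eta_a$ for every $a$.*

To see this, put $\gamma=\frac1m\sum_a\eta_a$. The offsets $\gamma$ for $c$ and $\gamma-\eta_a$ for each $a$ are integers with sum zero, so unit transfers realize them.

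Consider an instance with tie-breaking that has profile $\mathcal P'$, and let $H$ be the set of alternatives with priority over $c$. Its manipulators succeed exactly when they respect the quotas
$$g'_a=\ell\alpha_1+S(\mathcal P',c)-S(\mathcal P',a)-\mathbf 1[a\in H].$$
It suffices to show that each problem can reproduce the quotas of the other.

Given DRSM quotas $g$, choose $H\subseteq\mathcal A\setminus\{c\}$ so that the numbers $\eta_a=g_a-\ell\alpha_1+\mathbf 1[a\in H]$ have sum divisible by $m$. This is possible because $|H|$ can be any of $0,\dots,m-1$. Then $(\ast)$ gives a profile with $g'=g$.

Conversely, let $g'$ be given. Consider a vote with $c$ last and radius $t\in\{0,\dots,m-2\}$. For the rival at position $q$, it contributes $-\alpha_{\max(1,q-t)}$ to (1). It therefore lowers the sum of all quotas by
$$\sigma_t=t\alpha_1+(\alpha_1+\dots+\alpha_{m-1-t}).$$
We have $\sigma_{m-2}\equiv-\alpha_1\pmod m$, and $\sigma_{t+1}-\sigma_t=\alpha_1-\alpha_{m-1-t}$ for $t\le m-3$. Thus the subgroup of $\mathbb Z/m\mathbb Z$ generated by the $\sigma_t$ contains every score, and is the whole group. Breadth-first search finds fewer than m such votes whose quotas $g''$ satisfy $\sum_a g''_a\equiv\sum_a g'_a\pmod m$. Add, with radius zero, the profile given by $(\ast)$ for $\eta=g'-g''$. The resulting DRSM instance has quotas $g'$.

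*Part (c).* Manipulation is a special case of DRSM. For the other direction, add an alternative $z$. The score vector becomes $(\alpha_0,\alpha_1,\dots,\alpha_m)$, where $\alpha_0=f(m)$. Build a new profile from the following transfers, all out of $z$:

- for each $a\in\mathcal A\setminus\{c\}$ and each $i$, a transfer of $\alpha_q-\alpha_p$ to $a$, where $(p,q)$ attains the minimum in (1);
- for each $a\in\mathcal A\setminus\{c\}$, $\ell$ transfers of $\alpha_0-\alpha_1$ to $a$;
- for each $x\in\mathcal A$, $n$ transfers of $\alpha_0-\alpha_m$ to $x$.

The new quota of $a$ is $\ell\alpha_0+S(c)-S(a)=g_a$. The first group gives $z$ at most $(m-1)n(\alpha_0-\alpha_m)$ points, and the third takes $mn(\alpha_0-\alpha_m)$ away. Hence $S(z)\le S(c)$, and we may assume that every manipulator ranks $z$ second. The remaining positions carry $\alpha_2,\dots,\alpha_m$, so the two instances are equivalent. ∎

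### 3.2 Results for Maximin

The proof of [AD19, Theorem 2] tests profiles obtained by shifting $c$ just behind a guessed alternative and then shifting a rival left with the remaining swaps. These profiles do not always include a worst case.

**Example 1.** Let $\mathcal A=\{a,b,c,x\}$ and $\ell=1$. The vote $c\succ x\succ b\succ a$ has radius $3$. Add votes of radius zero so that
$$D_{\mathcal P}(c,b)=D_{\mathcal P}(a,x)=-6,\quad D_{\mathcal P}(a,b)=D_{\mathcal P}(c,x)=12,\quad D_{\mathcal P}(a,c)=D_{\mathcal P}(b,x)=0.$$
In every tested profile, $x$ stays ahead of $a$ in the uncertain vote. So with the manipulating vote $c\succ b\succ x\succ a$, each tested profile gives $c$ a score of at least $-7$ and every rival at most $-7$. However, the uncertain vote can also become $b\succ c\succ a\succ x$. Then $c$ scores at most $-7$ and $a$ at least $-5$, whatever the manipulator does.

The place where $b$ and $c$ cross thus affects whom $a$ can overtake. The next lemma describes all the choices that matter.

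Fix $a,b\ne c$, possibly with $a=b$, and call the alternatives outside $\{a,b,c\}$ *ordinary*. Given a vote $\succ$ and a radius $\delta$, let $R$ be the set of votes within distance $\delta$ that put $b$ before $c$. If there are none, let $R$ be the set of all votes within distance $\delta$. Write $B(\succ')=\{x:a\succ'x\}$.

**Lemma 3.** *In polynomial time we can list at most three votes of $R$ such that, for every ${\succ'}\in R$, the set $B(\succ')$ is contained in the set $B$ of a listed vote. If more than one vote is listed, their sets $B$, with their common part removed, form one of the families*
$$\text{(I) }\{v\},\{c\};\qquad\text{(II) }\{u\},\{b\};\qquad\text{(III) }\{u,v\},\{u,c\},\{b,c\},$$
*where $u$ and $v$ are distinct ordinary alternatives.*

*Proof.* We repeatedly use a consequence of transitivity:

$(\dagger)$ If $x\succ w\succ y$ and $y\succ'x$, then $\{x,w\}$ or $\{w,y\}$ is an inversion.

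Say that $a$ *overtakes* $x$ if $x\succ a$ and $a\succ'x$. Every vote we list keeps $a$ ahead of all alternatives that it precedes in $\succ$. It is therefore enough to compare the sets overtaken.

*Case 1: $a=b$, or $b\succ c$, or $b$ cannot be put before $c$.* By $(\dagger)$, $a$ can only overtake alternatives at most $\delta$ positions ahead of it. List the vote obtained by shifting $a$ left $\delta$ times, stopping at the top. It lies in $R$ in each of the three situations.

In the remaining cases, $a\ne b$ and $b$ is $t$ positions after $c$, where $1\le t\le\delta$. Put $\rho=\delta-t$, and let $I$ be the segment of $\succ$ from $c$ to $b$. Let $o_1,o_2,\dots$ be the ordinary alternatives before $a$, nearest first. Let $O_j$ consist of the first $j$ of them, or all of them if there are fewer.

Take any ${\succ'}\in R$. By $(\dagger)$, at least $t$ inversions lie inside $I$ and involve $b$ or $c$. So there are at most $\rho$ other inversions. Let $j$ be the largest index such that $a$ overtakes $o_j$, or $0$ if there is none. By $(\dagger)$, there are at least $j$ inversions within $\{a,o_1,\dots,o_j\}$. Hence $j\le\rho$.

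*Case 2: $a\succ b$.* Shift $c$ to just after $b$, then shift $a$ left $\rho$ times, stopping at the top. Now $a$ precedes $b$, $c$ and all of $O_\rho$, so this one vote suffices.

*Case 3: $c\succ b\succ a$.* Let $s$ be the number of alternatives between $b$ and $a$. Then $L=s+t-1$ ordinary alternatives lie between $c$ and $a$. Let $h$ be the number of members of $\{b,c\}$ overtaken by $a$. Since $b\succ'c$, if $h\ge1$ then $c$ is overtaken. Counting inversions that do not lie inside $I$ gives three inequalities.

1. We have $j+h\le\rho$, by adding these $h$ inversions to the $j$ found above.
2. If $h\ge1$, then $s+h\le\rho$. Apply $(\dagger)$ to $c$, $a$ and each of $o_1,\dots,o_s$.
3. If $j>L$, then $j+2\le\rho$. Here $j+1$ alternatives lie between $o_j$ and $a$. So $(\dagger)$ gives $j+2$ inversions involving $o_j$ or $a$, and neither of these is in $I$.

List those of the following three votes whose condition holds.

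| Vote | Condition | Set overtaken by $a$ |
|---|---|---|
| $V_0$ | $\rho\le L$ | $O_\rho$ |
| $V_1$ | $s+1\le\rho\le L+1$ | $O_{\rho-1}\cup\{c\}$ |
| $V_2$ | $\rho\ge s+2$ | $O_{\rho-2}\cup\{b,c\}$ |

To obtain $V_0$, $V_1$ or $V_2$, first shift $b$ left by $t-1$, $\rho-1-s$ or $0$ positions, respectively. Then shift $c$ to just after $b$. These two steps use $t$ swaps in total. Finally shift $a$ left $\rho$ times, stopping at the top.

Inequalities 1–3 show that the set overtaken in $\succ'$ is contained in that of a listed vote:

- If $h=2$ or $\rho\ge L+2$, then $V_2$ is listed and $j\le\rho-2$.
- Otherwise, if $h=1$ or $\rho=L+1$, then $V_1$ is listed and $j\le\rho-1$.
- Otherwise $h=0$ and $j\le\rho\le L$, so $V_0$ serves.

If $V_0$ and $V_2$ are both listed, so is $V_1$. With $u=o_{\rho-1}$ and $v=o_\rho$, the lists $\{V_0,V_1\}$, $\{V_1,V_2\}$ and $\{V_0,V_1,V_2\}$ give families (I), (II) and (III). ∎

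For one manipulator we use the greedy argument of [BTT89, AD19] in the following form. Let $a\in W\subseteq\mathcal A\setminus\{c\}$, and suppose that the manipulator ranks $c$ first and exactly $W\setminus\{a\}$ below $a$. Call $(a,W)$ *unsafe* if $a$ then outscores $c$ for some admissible profile. Under maximin and Copeland, this depends only on $(a,W)$ and is preserved when $W$ grows.

**Lemma 4.** *Under maximin or Copeland$^\alpha$, an instance with $\ell=1$ is a no-instance if and only if there is a nonempty $W\subseteq\mathcal A\setminus\{c\}$ such that $(a,W)$ is unsafe for every $a\in W$.*

*Proof.* If such a $W$ exists, then for any manipulating vote, its highest-ranked member of $W$ can outscore $c$. Otherwise, build a vote from the top, starting with $c$. While the set $W$ of unplaced alternatives is nonempty, place next some $a\in W$ for which $(a,W)$ is not unsafe. The resulting vote is successful. ∎

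**Theorem 2.** *For maximin, whether a given profile $\mathcal M$ is successful can be decided in polynomial time. DRSM is in P for $\ell=1$, is in NP for any number of manipulators, and is NP-complete for every fixed $\ell\ge2$.*

*Proof.* Fix $\mathcal M$ and a rival $a$. The rival outscores $c$ in $(\mathcal Q,\mathcal M)$ if and only if, for some $b\ne c$,
$$N_{(\mathcal Q,\mathcal M)}(a,x)>N_{(\mathcal Q,\mathcal M)}(c,b)\quad\text{for all }x\ne a.\tag{2}$$
We try every $b$. Replacing a vote that has $c$ before $b$ by one that has $b$ before $c$ lowers the right side by one and each left side by at most one. So we may assume that each vote of $\mathcal Q$ lies in its set $R$. The right side is then a known number $\theta$. By Lemma 3, we may further assume that each voter casts a listed vote.

For each $x\ne a$, count the manipulators who put $a$ before $x$ and the other voters all of whose listed votes do so. Let the *demand* $r_x\ge0$ be the amount by which this count falls short of $\theta+1$. If $b=a$, put $r_b=0$.

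Let $n'$ voters have more than one listed vote. We must choose one set from each of their families so that every $x$ is covered at least $r_x$ times. Let $n_c$ of these families have type (I) or (III). Build the following graph.

- Each ordinary $x$ has $r_x$ vertices, called its *copies*. Each of the $n'$ voters $i$ has two vertices $e_i$ and $f_i$.
- For types (I) and (III), join $f_i$ to all copies of $v_i$ by edges of weight $1$. All other edges have weight $0$.
- For types (II) and (III), join $e_i$ to all copies of $u_i$ and to $f_i$.
- Add $2n'-2r_b-\sum_{x\text{ ordinary}}r_x$ *spare* vertices, each joined to every $e_i$ and $f_i$. If this number is negative, reject this $b$.

We claim that the demands can be met if and only if the graph has a perfect matching of weight at most $n_c-r_c$.

Suppose that the demands are met. For each ordinary $x$, take $r_x$ voters covering it, and match its copies to their vertices $e_i$ (if $x=u_i$) or $f_i$ (if $x=v_i$). Take $r_b$ voters covering $b$. They cover no ordinary alternative, so we can use their edges $e_if_i$. The number of unmatched voter vertices is now exactly the prescribed number of spare vertices. That number is therefore nonnegative, and we can complete the matching. Each edge of weight $1$ belongs to a different voter of type (I) or (III) who does not cover $c$. So the weight is at most $n_c-r_c$.

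Conversely, take such a matching. Copies and spare vertices are matched to voter vertices, so exactly $r_b$ edges $e_if_i$ are used. Choose a set for voter $i$ as follows:

- if $f_i$ is matched to a copy, the set containing $v_i$;
- if $e_if_i$ is used, the set containing $b$;
- otherwise $\{c\}$, $\{u_i\}$ or $\{u_i,c\}$, according to the type.

Each copy is matched to a voter who covers its alternative, and $b$ is covered $r_b$ times. Every voter of type (I) or (III) without a matching edge of weight $1$ covers $c$, and there are at least $r_c$ of them. This proves the claim.

A minimum-weight perfect matching can be found in polynomial time [Edm65]. Hence we can decide whether any given rival can outscore $c$. This verifies $\mathcal M$ and puts DRSM in NP. It also decides whether a pair $(a,W)$ is unsafe, so the procedure of Lemma 4 solves the case $\ell=1$. Finally, maximin Manipulation is NP-hard for every fixed $\ell\ge2$ [XZP+09]. ∎

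### 3.3 Results for the Bucklin Rules

For each rival and each level, we compute how many manipulators may rank the rival within that level. We then show that a counting condition decides whether all these bounds can be respected together.

**Theorem 3.** *For the Bucklin and simplified Bucklin rules, DRSM is in P for any number of manipulators. A successful profile can be constructed in polynomial time whenever one exists.*

*Proof.* Put $h=\lfloor(n+\ell)/2\rfloor+1$. In a profile of $n+\ell$ votes, $c$ loses if and only if there are $a\ne c$ and $k\in\{1,\dots,m\}$ with
$$\begin{aligned}&S_k(a)\ge h>S_k(c)&&\text{(simplified Bucklin)},\\ &S_k(a)\ge h>S_{k-1}(c)\ \text{ and }\ S_k(a)>S_k(c)&&\text{(Bucklin)}.\end{aligned}\tag{3}$$
If $c$ loses, take $k$ to be the decisive level and $a$ a winner. Conversely, (3) implies that the decisive level is at most $k$. If it is smaller than $k$, then $c$ has no majority there. If it equals $k$, then (3) directly excludes $c$.

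Fix $a$ and $k$. Voter $i$ can contribute to the triple $(S_k(\mathcal Q,a),S_{k-1}(\mathcal Q,c),S_k(\mathcal Q,c))$ exactly the vectors
$$(\mathbf 1[q\le k],\ \mathbf 1[p\le k-1],\ \mathbf 1[p\le k]),\qquad(p,q)\in\Pi_i(a).$$
Adding one voter at a time, we compute the set of all attainable triples. It has at most $(n+1)^3$ members at every step.

The manipulators add $(y,\ \ell\cdot\mathbf 1[k\ge2],\ \ell)$ to the triple, where $y=S_k(\mathcal M,a)$. Call $y\in\{0,\dots,\ell\}$ *safe* if no attainable triple then satisfies (3). Lowering a safe value keeps it safe. Let $\kappa(a,k)$ be the largest safe value, or $-1$ if there is none, and put
$$\mu(a,k)=\min_{k\le k'\le m}\kappa(a,k').$$
Since $S_k(\mathcal M,a)$ is nondecreasing in $k$, the profile $\mathcal M$ is successful if and only if $S_k(\mathcal M,a)\le\mu(a,k)$ for all $a$ and $k$. We claim that such a profile exists if and only if
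$$\mu(a,1)\ge0\ \text{ for all }a\ne c,\qquad \sum_{a\ne c}\mu(a,k)\ge\ell(k-1)\ \text{ for all }k.\tag{4}$$

Necessity follows from $S_1(\mathcal M,a)=0$ and $\sum_{a\ne c}S_k(\mathcal M,a)=\ell(k-1)$.

For sufficiency, we construct integers $y(a,k)\le\mu(a,k)$, nondecreasing in $k$, with $\sum_a y(a,k)=\ell(k-1)$. Start with $y(a,1)=0$. At level $k\ge 2$ we have $y(a,k-1)\le\mu(a,k-1)\le\mu(a,k)$. By (4), we can raise these entries by a total of $\ell$ without exceeding any $\mu(a,k)$. This defines $y(\cdot,k)$.

At level $m$, the $m-1$ entries are at most $\ell$ and sum to $\ell(m-1)$, so they all equal $\ell$. Thus the matrix $x_{a,k}=y(a,k)-y(a,k-1)$, for $2\le k\le m$, satisfies the hypothesis of Lemma 2. The resulting profile has $S_k(\mathcal M,a)=y(a,k)$ and is successful. ∎

### 3.4 Results for Copeland

In our reduction, the coalition can keep certain auxiliary alternatives from winning only by ranking a rival $a$ above one alternative from each of several pairs. This choice encodes a partial truth assignment. Perturbations of the other votes can then make $a$ outscore $c$ exactly when the assignment has a satisfying extension.

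**Theorem 4.** *Let $\alpha\in[0,1]$ be rational. DRSM for Copeland$^\alpha$ is coNP-complete for $\ell=1$ and $\Sigma_2^p$-complete for every fixed $\ell\ge2$. Both statements hold even if $\delta_i=1$ for every voter.*

*Proof.* Membership in $\Sigma_2^p$ follows from Definition 1. For $\ell=1$, a no-instance is certified by the set $W$ of Lemma 4, together with one admissible profile for each $a\in W$. This gives membership in coNP.

For hardness, let $\varphi$ be a CNF formula over disjoint variable sets $X$ and $Y$, with $\nu=|X\cup Y|\ge1$. It is $\Sigma_2^p$-complete to decide whether some assignment to $X$ has no extension satisfying $\varphi$ [Sto76, Wra76]. We reduce from this problem when $\ell\ge2$. When $\ell=1$ we take $X=\emptyset$, which is the coNP-complete unsatisfiability problem.

**Alternatives.** Let $U$ consist of the clauses of $\varphi$, two elements $e_v,e'_v$ for each variable $v$, and an element $p_\lambda$ for each literal $\lambda$ over $X$. For a literal $\lambda$ of a variable $v$, let $U_\lambda$ consist of $e_v$, $e_v'$, the clauses containing $\lambda$, and also $p_\lambda$ if $v\in X$. Put
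$$K=\{c,a\}\cup U\cup\{y_\lambda:\lambda\text{ a literal}\}\cup\{w_v:v\in X\}.$$
Let $k=|K|$ and $T=3k$, and add a set $F$ of $4k+1$ further alternatives. The members of $K\cup F$ are the *main* alternatives.

**Margins.** The following pairs are *open*, with these margins in $\mathcal P$:
$$\begin{aligned}D_{\mathcal P}(a,u)&=\ell-1&&(u\in U),\\ D_{\mathcal P}(p_\lambda,w_v)&=\ell-1&&(v\in X,\ \lambda\in\{v,\neg v\}),\\ D_{\mathcal P}(c,y_\lambda)&=2|U_\lambda|-1-\ell&&(\lambda\text{ a literal}).\end{aligned}$$
Every other pair of main alternatives is *fixed* and has margin $\pm(\ell+1)$. Orient the fixed pairs inside $K$ arbitrarily. Orient those inside $F$ so that each member beats exactly $2k$ others. Orient the pairs between $K$ and $F$ so that the total numbers of fixed wins are as follows.

| Alternative | $c$ | $a$ | each $p_\lambda$ and each $w_v$ |
|---|---|---|---|
| Fixed wins | $T$ | $T+\nu+1-\lvert U\rvert$ | $T-1$ |

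These numbers lie in $[2k,3k]$, because $\nu+1\le|U|\le k$. Fewer than $k$ wins come from within $K$, so $F$ can supply the rest. The other members of $K$ beat no member of $F$.

**Votes.** For every literal $\lambda$ and every $u\in U_\lambda$, create a *marked* vote $(\lambda,u)$ that begins
$$u\succ a\succ c\succ y_\lambda\succ\cdots.$$
Add one arbitrary vote if needed, so that the number of votes has the parity of $\ell+1$. All prescribed margins have this parity, so polynomially many McGarvey pairs realize them. Add pairs of mutually reversed votes until $n\ge\ell+3$.

In each vote, insert a new dummy alternative immediately after every main alternative, except after $u$ and after $c$ in a marked vote $(\lambda,u)$. Then append to each vote the dummies created for the other votes. Set every radius to $1$.

**Scores.** The number $n+\ell$ is odd, so there are no ties and $\alpha$ is irrelevant. In an admissible profile, a dummy can precede a main alternative only in the vote for which it was created. Since $n-2-\ell>0$, every main alternative beats every dummy. No dummy can therefore win, and we omit the points earned against dummies.

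The only swaps possible between main alternatives occur in marked votes. The vote $(\lambda,u)$ can swap $u$ with $a$, or $c$ with $y_\lambda$, but not both. In particular, the outcome of a fixed pair never changes.

Fix $\mathcal M$ with $c$ first and an admissible $\mathcal Q$. Let $s_u$ count the votes that swap $u$ with $a$, and let $s_\lambda$ count those that swap $c$ with $y_\lambda$. The open margins in $(\mathcal Q,\mathcal M)$ are
$$\begin{aligned}D(a,u)&=2\big(N_{\mathcal M}(a,u)+s_u\big)-1,\\ D(p_\lambda,w_v)&=2N_{\mathcal M}(p_\lambda,w_v)-1,\\ D(c,y_\lambda)&=2\big(|U_\lambda|-s_\lambda\big)-1.\end{aligned}\tag{5}$$
Let $\Lambda=\{\lambda:c\text{ beats }y_\lambda\}$ and $Z=\{u\in U:u\text{ beats }a\}$. Then $c$ scores $T+|\Lambda|$ and $a$ scores $T+\nu+1-|Z|$. Hence
$$a\text{ outscores }c\iff|\Lambda|+|Z|\le\nu.\tag{6}$$
Each $p_\lambda$ and each $w_v$ scores at most $T$ unless it wins both of its open pairs, in which case it scores $T+1$. Members of $F$ score at most $2k+k=T$. The remaining members of $K$ score less than $k$.

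**From an assignment to a manipulation.** Suppose that an assignment to $X$ has no satisfying extension. Let $P^+$ and $P^-$ be the sets of alternatives $p_\lambda$ for its true and false literals, respectively, and let $W=\{w_v:v\in X\}$. The first manipulator votes
$$c\succ\text{others}\succ W\succ P^+\succ a\succ P^-,$$
and the other $\ell-1$ manipulators vote
$$c\succ\text{others}\succ P^-\succ W\succ P^+\succ a.$$
If $X\neq\emptyset$, both kinds of vote occur. By (5), for every admissible $\mathcal Q$, each member of $P^-$ loses to $a$, each $w_v$ loses to its partner in $P^-$, and each member of $P^+$ loses to its $w_v$. So only $a$ could outscore $c$.

Suppose that it does. Consider any $u\in U\setminus(P^-\cup Z)$. All manipulators rank $u$ above $a$, so some marked vote $(\lambda,u)$ swaps $u$ with $a$. That vote does not swap $c$ with $y_\lambda$, so $\lambda\in\Lambda$ by (5). Therefore
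$$U\setminus(P^-\cup Z)\subseteq\bigcup_{\lambda\in\Lambda}U_\lambda.\tag{7}$$
In particular, for each variable $v$, either $\Lambda$ contains a literal of $v$, or $Z$ contains both $e_v$ and $e'_v$. By (6), $\Lambda$ must contain exactly one literal of each variable, and $Z=\emptyset$.

Now (7), applied to $P^+$, shows that $\Lambda$ extends the given assignment. Applied to the clauses, it shows that $\Lambda$ satisfies $\varphi$. This is a contradiction, so the manipulation is successful.

**From a manipulation to an assignment.** Let $\mathcal M$ be successful. Consider the admissible profile in which every marked vote $(\lambda,u)$ swaps $c$ with $y_\lambda$. Here $c$ scores exactly $T$. For each $v\in X$, the alternative $w_v$ must therefore lose to $p_{\lambda_v}$ for some $\lambda_v\in\{v,\neg v\}$. In turn, $p_{\lambda_v}$ must lose to $a$. No vote swaps this pair, so (5) gives $N_{\mathcal M}(a,p_{\lambda_v})\ge1$.

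Take the assignment to $X$ that makes every $\lambda_v$ false, and suppose that it has a satisfying extension. In each marked vote $(\lambda,u)$, swap $u$ with $a$ if $\lambda$ is true in the extension, and swap $c$ with $y_\lambda$ otherwise. Then $\Lambda$ is the set of true literals, so $|\Lambda|=\nu$.

The swaps make $a$ beat every member of $U$ other than the $p_{\lambda_v}$, and $a$ beats those because of $\mathcal M$. Thus $Z=\emptyset$, and $a$ outscores $c$ by (6). This contradicts the success of $\mathcal M$. Hence the assignment has no satisfying extension. ∎

The radius in Theorem 4 is the smallest possible unless the polynomial hierarchy collapses. With radius zero the problem is Manipulation, which is in NP, and in P for one manipulator [BTT89].

## 4 Discussion and Future Work

The complexity of DRSM is now known at every coalition size for the Bucklin rules, maximin and Copeland. Among the rules considered, Copeland is the only one for which a proposed manipulation is hard to verify.

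We have not settled the scoring-rule question of [AD19] in its literal form, which concerns all scoring rules and co-winner Manipulation. For polynomially bounded scores, Theorem 1(b) makes it equivalent to a question that involves no uncertainty: does a polynomial-time algorithm for co-winner Manipulation always imply one for Manipulation with tie-breaking? For larger scores, the question remains open outside the classes in Theorem 1(a) and (c).
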